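\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\overline{x}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pg}{\mathcal{P}_g}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of superlinear convergence for an inexact regularized proximal Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the inexact regularized proximal Newton method of Liu, Pan, Wu and Yang for nonconvex composite problems, in which the Hessian is regularized by the $\varrho$th power of the KKT residual. Their main theorem says that a H\"olderian error bound of order $q\in(\max\{\varrho,1/(1+\varrho)\},1]$ on the second-order stationary points makes the iterates converge with $Q$-order $q(1+\varrho)$. We give a short, self-contained proof. One property of the line search yields both the stationarity of the cluster point and the unit step-size. One estimate for the residual of the subproblem yields both the length of the step and the decrease of the KKT residual. One potential function yields both the convergence of the iterates and their rate. The proof needs no bounded level set, and it gives $R$-superlinear convergence in the larger range $q>\max\{\varrho,1-\varrho\}$.
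\end{abstract}

\section{Introduction}\label{sec1}

Let $A\in\R^{m\times n}$ and $b\in\R^m$, and consider the composite problem
\begin{equation}\label{prob}
 \min_{x\in\R^n}F(x):=f(x)+g(x),\qquad f(x):=\psi(Ax-b).
\end{equation}
The functions $\psi:\R^m\to(-\infty,\infty]$ and $g:\R^n\to(-\infty,\infty]$ are proper and lower semicontinuous, and the following assumption is in force throughout.

\begin{assumption}\label{ass1}
The function $g$ is convex, and $\psi$ is of class $C^2$ on an open set $U\supset A(\dom g)-b$.
\end{assumption}

For this problem, Liu, Pan, Wu and Yang \cite{LPWY} proposed a line-search proximal Newton method, recalled below as Algorithm \ref{alg}. Its regularization parameter is proportional to the $\varrho$th power of the KKT residual. Their main result, \cite[Theorem 4.3]{LPWY}, treats $\varrho\in(0,1)$ and makes three further hypotheses:
\begin{itemize}
\item the initial level set of $F$ is bounded;
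\item $\nabla^2\psi$ is locally Lipschitz in the sense of Assumption \ref{ass2} below;
\item the cluster points satisfy an error bound of order $q\in(\max\{\varrho,1/(1+\varrho)\},1]$ on the set of second-order stationary points, in the sense of Assumption \ref{ass3} below.
\end{itemize}
It concludes that the iterates converge to a second-order stationary point with $Q$-order $q(1+\varrho)$. The limit need not be isolated, and $F$ need not be convex near it. Our purpose is to prove this theorem more simply. The separate Kurdyka--{\L}ojasiewicz (KL) analysis of the case $\varrho=0$ in \cite{LPWY} is not considered here.

\subsection{Related works}\label{sec1.1}

Near a nonisolated solution, Newton-type methods are usually analyzed by bounding the step by a multiple of the distance to the solution set; see Yamashita and Fukushima \cite{YF} and Fischer \cite{Fischer}. We follow this principle too. For convex composite problems, Yue, Zhou and So \cite{YZS} applied it under the Luo--Tseng error bound, and Mordukhovich et al.\ \cite{MYZZ} under metric $q$-subregularity with $q>1/2$. Ueda and Yamashita \cite{UY} handled smooth nonconvex problems by an eigenvalue shift of the Hessian.

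The proof in \cite{LPWY} builds on \cite{MYZZ,UY}. It rests on Lemma 3.1, Proposition 3.1 and Lemmas 4.2--4.5 of that paper (we use the numbering of the arXiv version). These results analyze the line search three times and invoke the monotonicity of $\partial g$ three times. They pass through the exact solution of the subproblem, and they track the distances to two different stationary sets. An induction over nested balls then confines the iterates, and a Cauchy sequence argument gives their convergence. Vom Dahl and Kanzow \cite{DK} later obtained the same rate without bounded level sets, for a variant that adapts the regularization parameter and has no line search.

The closest work to ours is that of Lee and Wright \cite[Section 2]{LW} on unit-step iterations for generalized equations. They compare the inexact step directly with a nearby solution, which avoids the exact solution of the subproblem, and the exponent $q+\varrho$ appears in their residual estimate. They also allow H\"older continuous Jacobians and some $\varrho>q$. Their results do not include the theorem above, for two reasons. The error bound is imposed on an entire sublevel set of the residual, so the iterates need not be kept near a given cluster point. Also, their unit-step acceptance theory concerns convex $f$ and different line searches.

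\subsection{Our contributions}\label{sec1.2}

Theorem \ref{main} contains \cite[Theorem 4.3]{LPWY}. Its proof takes for granted only Taylor's formula and elementary facts about proximal mappings and symmetric matrices. Three observations make it short.

First, the line search never cuts a step down to less than a fixed multiple of the regularization parameter $\mu_k$ (Lemma \ref{lem-ls}). Near a nonstationary point, this forces a fixed decrease of $F$. Near a second-order stationary point with the error bound, the step is much shorter than $\mu_k$, so it is not cut at all. Hence no separate global theory is needed. We use neither a Lipschitz constant of $\nabla f$ on a level set, nor an a priori bound on the directions, nor prior knowledge that the whole residual sequence tends to zero.

Second, the local analysis can be carried out under the single condition that the distance to the second-order stationary set is small compared with $\mu_k$ (Lemma \ref{lem-step}). Under this condition the Taylor error, the eigenvalue shift, the regularization and the inexactness all obey the same bound. The sums of competing powers in \cite{LPWY,LW} therefore do not arise, and the exponent $q$ enters only in the final argument.

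Third, the quantity $\|x^k-\xb\|+C\,r(x^k)^q$, where $\xb$ is the cluster point and $r$ is the KKT residual, cannot increase once it is small (Lemma \ref{lem-pot}). This replaces both the induction over nested balls and the Cauchy sequence argument.

The individual inequalities are of a classical kind, and we indicate their origins where they occur. Our contribution is the shorter route through them.

\subsection{Notation}\label{sec1.3}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\B(x,\varepsilon)$ for a closed ball, and $[a]_+$ for $\max\{a,0\}$. For symmetric matrices, $\succeq$ is the semidefinite order and $\lambda_{\min}$ is the least eigenvalue, which is a $1$-Lipschitz function of the matrix.

\section{Preliminaries}\label{sec2}

The proximal mapping $\Pg:=(I+\partial g)^{-1}$ is single-valued and nonexpansive on $\R^n$, and its values lie in $\dom g$; see \cite[Chapter 12]{RW}.

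\subsection{Stationary points of problem \eqref{prob}}

The set $\mathcal O:=\{x\mid Ax-b\in U\}$ is open and contains $\dom g$. On it, $f$ is $C^2$ with $\nabla^2f(x)=A^\top\nabla^2\psi(Ax-b)A$. Fix $a_1\ge1$, and define on $\mathcal O$ the continuous functions
\[
 R(x):=x-\Pg(x-\nabla f(x)),\quad r(x):=\|R(x)\|,\quad
 \Lambda(x):=a_1\big[-\lambda_{\min}(\nabla^2\psi(Ax-b))\big]_+ .
\]
A point $x$ is \emph{stationary} if $0\in\nabla f(x)+\partial g(x)$, that is, if its KKT residual $r(x)$ is zero. As in \cite{LPWY}, it is \emph{second-order stationary} if also $\nabla^2\psi(Ax-b)\succeq0$. The set of second-order stationary points is thus
\begin{equation}\label{Xstar}
 \X=\{x\in\mathcal O\mid r(x)=\Lambda(x)=0\}\subset\dom g .
\end{equation}

\subsection{Two elementary lemmas}

The first lemma is a two-point form of the classical residual bound for strongly monotone problems \cite{Pang}. For particular pairs of points, the same computation appears in \cite{LPWY} and \cite[Lemma 8]{DK}.

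\begin{lemma}\label{lem-res}
Let $G\succeq\mu I$ be symmetric with $\mu>0$, let $h\in\R^n$, and put $T(u):=u-\Pg(u-Gu-h)$. If $M\ge1+\|G\|$, then for all $u,v\in\R^n$,
\[
 (\mu/M)\|u-v\|\le\|T(u)-T(v)\|\le M\|u-v\|.
\]
\end{lemma}
\begin{proof}
Let $w:=u-v$ and $e:=T(u)-T(v)$. We have $T(u)-Gu-h\in\partial g(u-T(u))$, and likewise for $v$. The monotonicity of $\partial g$ gives $\langle e-Gw,w-e\rangle\ge0$, so
\[
 \mu\|w\|^2+\|e\|^2\le\langle w,Gw\rangle+\|e\|^2\le\langle e,(I+G)w\rangle\le M\|e\|\|w\|.
\]
Dropping either term on the left gives the two inequalities.
\end{proof}

The second lemma is a local use of Caristi's inequality \cite{Caristi}. Similar telescoping estimates underlie convergence proofs based on the KL property \cite{ABS}.

\begin{lemma}\label{lem-pot}
Let $\xb\in\mathcal O$ be a cluster point of a sequence $\{x^k\}\subset\mathcal O$, and let $\varphi:\mathcal O\to[0,\infty)$ be continuous with $\varphi(\xb)=0$. Suppose that, for some $\varepsilon'>0$,
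\begin{equation}\label{caristi}
 \|x^{k+1}-x^k\|\le\varphi(x^k)-\varphi(x^{k+1})\quad\text{whenever } x^k\in\B(\xb,\varepsilon').
\end{equation}
Then $x^k\to\xb$, and $\|x^k-\xb\|\le\varphi(x^k)$ for all large $k$.
\end{lemma}
\begin{proof}
Put $V_k:=\|x^k-\xb\|+\varphi(x^k)$, so that $\liminf_kV_k=0$. By \eqref{caristi} and the triangle inequality, $V_k\le\varepsilon'$ implies $V_{k+1}\le V_k$. Hence $\{V_k\}$ is eventually nonincreasing, and it tends to $0$. In particular, the inequality in \eqref{caristi} holds for all large $k$. Summing it from $k$ to $\infty$ gives the last claim.
\end{proof}

\section{Inexact regularized proximal Newton method}\label{sec3}

We now recall the method of \cite{LPWY}, with $\varrho\in(0,1)$ and zero stopping tolerance. At an iterate $x^k\in\dom g$, set
\[
 \mu_k:=a_2\,r(x^k)^{\varrho},\qquad H_k:=\nabla^2f(x^k)+\Lambda(x^k)A^\top A,\qquad G_k:=H_k+\mu_kI .
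\]
Clearly $H_k\succeq\nabla^2f(x^k)$, and $H_k\succeq0$ because $a_1\ge1$. The objective of the subproblem and its residual mapping are
\begin{align*}
 \Theta_k(u)&:=f(x^k)+\langle\nabla f(x^k),u-x^k\rangle+\tfrac12\langle u-x^k,G_k(u-x^k)\rangle+g(u),\\
 R_k(u)&:=u-\Pg\big(u-\nabla f(x^k)-G_k(u-x^k)\big).
\end{align*}
Note that $R_k(x^k)=R(x^k)$. If $r(x^k)>0$, Lemma \ref{lem-res} applies to $T=R_k$ with $\mu=\mu_k$.

\begin{algorithm}[ht]
\caption{(The method of \cite{LPWY})}\label{alg}
\textbf{Input:} $x^0\in\dom g$, $a_1\ge1$, $a_2>0$, $\varrho,\eta,\beta\in(0,1)$, $\tau\ge\varrho$, $\sigma\in(0,1/2)$.

\textbf{For} $k=0,1,2,\ldots$ \textbf{do}
\begin{enumerate}
\item Stop if $r(x^k)=0$.
\item Find $y^k$ with
\begin{equation}\label{inexact}
 \|R_k(y^k)\|\le\eta\min\{r(x^k),r(x^k)^{1+\tau}\}\quad\text{and}\quad\Theta_k(y^k)\le\Theta_k(x^k).
\end{equation}
\item Put $d^k:=y^k-x^k$, and let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with
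\begin{equation}\label{armijo}
 F(x^k+td^k)\le F(x^k)-\sigma t\mu_k\|d^k\|^2 .
\end{equation}
\item Put $x^{k+1}:=y^k$ if $F(y^k)<F(x^k+\alpha_kd^k)$, and $x^{k+1}:=x^k+\alpha_kd^k$ otherwise.
\end{enumerate}
\end{algorithm}

Step 2 is feasible, since the minimizer of $\Theta_k$ satisfies \eqref{inexact}. Any admissible $y^k$ lies in $\dom g$. It differs from $x^k$ because $\eta<1$, so the additional stopping test $d^k=0$ of \cite{LPWY} is never met.

To examine Step 3, denote the Taylor remainder of $f$ at $x^k$ by
\[
 E_k(s):=f(x^k+s)-f(x^k)-\langle\nabla f(x^k),s\rangle-\tfrac12\langle s,\nabla^2f(x^k)s\rangle .
\]
For $t\in(0,1]$ we have $t^2\nabla^2f(x^k)\preceq t^2H_k\preceq tH_k$. Together with the convexity of $g$ and \eqref{inexact}, this gives
\begin{align}
 F(x^k+td^k)-F(x^k)
 &\le t\big[\langle\nabla f(x^k),d^k\rangle+\tfrac12\langle d^k,H_kd^k\rangle+g(y^k)-g(x^k)\big]+E_k(td^k)\nonumber\\
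 &=t\big[\Theta_k(y^k)-\Theta_k(x^k)-\tfrac12\mu_k\|d^k\|^2\big]+E_k(td^k)\nonumber\\
 &\le-\tfrac12t\mu_k\|d^k\|^2+E_k(td^k).\label{descent}
\end{align}
Since $E_k(td^k)=o(t^2)$ and $\sigma<1/2$, the step-size $\alpha_k$ exists. Estimate \eqref{descent} is essentially the one used for the unit step in \cite[Lemma 4.5]{LPWY}. Here it is our only estimate of function values.

If the algorithm stops, it has found a stationary point. From now on, $\{x^k\}$ is an infinite sequence generated by Algorithm \ref{alg}, and $\xb$ is one of its cluster points. The values $F(x^k)$ decrease, and $F(x^k)\ge F(\xb)>-\infty$ by lower semicontinuity. Hence $\xb\in\dom g$, and Steps 3 and 4 give
\begin{equation}\label{tozero}
 \sigma\alpha_k\mu_k\|d^k\|^2\le F(x^k)-F(x^{k+1})\to0 .
\end{equation}
We impose the strict continuity hypothesis of \cite{LPWY} at $\xb$.

\begin{assumption}\label{ass2}
$\nabla^2\psi$ is Lipschitz continuous on the intersection of $A(\dom g)-b$ with some neighborhood of $A\xb-b$.
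\end{assumption}

Under this assumption, fix $\varepsilon>0$ such that $\B(\xb,2\varepsilon)\subset\mathcal O$ and $x\mapsto\nabla^2\psi(Ax-b)$ is Lipschitz on the convex set
\[
 D:=\B(\xb,2\varepsilon)\cap\dom g .
\]
Then $\nabla^2f$ and $\Lambda$ are Lipschitz on $D$. So is $r$, because $\nabla^2f$ is bounded on $D$ and $\Pg$ is nonexpansive. Let $L>0$ be a Lipschitz constant for all three, and put
\[
 \K:=\{k\mid x^k\in\B(\xb,\varepsilon)\},\quad M:=1+\sup_{k\in\K}\|G_k\|,\quad
 c_0:=\beta\min\Big\{1,\frac{\varepsilon}{M},\frac{3(1-2\sigma)}{L}\Big\}.
\]
The number $M$ is finite by continuity, and $\mu_k\le\|G_k\|\le M$ for $k\in\K$.

\begin{lemma}\label{lem-ls}
Under Assumption \ref{ass2}, for each $k\in\K$, either $\alpha_k=1$ or $\alpha_k\|d^k\|>c_0\mu_k$.
\end{lemma}
\begin{proof}
Let $t\in(0,1]$ satisfy $t\|d^k\|\le c_0\mu_k/\beta$. Then $t\|d^k\|\le\varepsilon$, so $x^k+td^k\in D$. By Taylor's formula,
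\[
 E_k(td^k)\le\tfrac L6t^3\|d^k\|^3\le\tfrac L6\big(t\|d^k\|\big)\,t\|d^k\|^2\le(\tfrac12-\sigma)t\mu_k\|d^k\|^2 .
\]
In view of \eqref{descent}, such a $t$ satisfies \eqref{armijo}. If $\alpha_k<1$, then $t=\alpha_k/\beta$ violates \eqref{armijo}, and therefore $\alpha_k\|d^k\|>c_0\mu_k$.
\end{proof}

\begin{proposition}\label{prop-stat}
Under Assumption \ref{ass2}, $r(\xb)=0$.
\end{proposition}
\begin{proof}
For $k\in\K$, criterion \eqref{inexact} and Lemma \ref{lem-res} give
\[
 (1-\eta)r(x^k)\le\|R_k(x^k)-R_k(y^k)\|\le M\|d^k\|.
\]
Suppose that $r(\xb)>0$. Along a subsequence converging to $\xb$, both $\mu_k$ and $\|d^k\|$ are then bounded away from zero. By Lemma \ref{lem-ls}, so is $\alpha_k\|d^k\|$. This contradicts \eqref{tozero}.
\end{proof}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec4}

We keep Assumption \ref{ass2} and add the error bound, which is needed only at the chosen cluster point.

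\begin{assumption}\label{ass3}
There are $q,\kappa>0$ such that $\dist(x,\X)\le\kappa\,r(x)^q$ for all $x\in\dom g$ in some neighborhood of $\xb$.
\end{assumption}

This assumption and Proposition \ref{prop-stat} give $\dist(\xb,\X)=0$. The set $\X\cap\B(\xb,2\varepsilon)$ is compact by \eqref{Xstar}. It follows that $\xb\in\X$, and that for each $k\in\K$ the iterate $x^k$ has a nearest point $p^k$ in $\X$, which lies in $D$. Put $\delta_k:=\|x^k-p^k\|$. Since $r$ and $\Lambda$ vanish at $p^k$,
\begin{equation}\label{lip}
 r(x^k)\le L\delta_k\quad\text{and}\quad\Lambda(x^k)\le L\delta_k\qquad(k\in\K).
\end{equation}
The next lemma describes an iteration in which $\delta_k$ is small compared with $\mu_k$. It uses the constants
\[
 c_1:=\tfrac L2+L\|A\|^2+1,\quad c_2:=L/a_2,\quad c_3:=1+M(c_1+c_2),\quad c_4:=c_2+c_1c_3 .
\]

\begin{lemma}\label{lem-step}
Let Assumptions \ref{ass2} and \ref{ass3} hold. If $k\in\K$ and $c_3\delta_k\le c_0\mu_k$, then $\alpha_k=1$,
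\[
 \|x^{k+1}-x^k\|\le c_3\delta_k\quad\text{and}\quad r(x^{k+1})\le c_4\mu_k\delta_k .
\]
\end{lemma}
\begin{proof}
Note that $\delta_k\le\mu_k$, as $c_0<1<c_3$. Let $u\in D$ with $\|u-x^k\|\le\mu_k$. The nonexpansiveness of $\Pg$, Taylor's formula and \eqref{lip} give
\begin{align}
 \|R(u)-R_k(u)\|&\le\|\nabla f(u)-\nabla f(x^k)-G_k(u-x^k)\|\nonumber\\
 &\le\big(\tfrac L2\|u-x^k\|+\Lambda(x^k)\|A\|^2+\mu_k\big)\|u-x^k\|\le c_1\mu_k\|u-x^k\|.\label{model}
\end{align}
Since $1\le1+\varrho\le1+\tau$, \eqref{inexact} and \eqref{lip} also give
\begin{equation}\label{Rky}
 \|R_k(y^k)\|\le r(x^k)^{1+\varrho}\le c_2\mu_k\delta_k .
\end{equation}

First take $u=p^k$ in \eqref{model}. As $R(p^k)=0$, we get $\|R_k(p^k)\|\le c_1\mu_k\delta_k$. Then Lemma \ref{lem-res} and \eqref{Rky} yield
\[
 \|d^k\|\le\delta_k+\|y^k-p^k\|\le\delta_k+\frac{M}{\mu_k}\|R_k(y^k)-R_k(p^k)\|\le c_3\delta_k\le c_0\mu_k .
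\]
By Lemma \ref{lem-ls}, $\alpha_k=1$, and hence $x^{k+1}=y^k$.

Since $\|d^k\|\le c_0\mu_k\le\min\{\varepsilon,\mu_k\}$, we may now take $u=y^k$ in \eqref{model}. With \eqref{Rky}, this gives
\[
 r(y^k)\le\|R_k(y^k)\|+c_1\mu_k\|d^k\|\le c_4\mu_k\delta_k .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\xb$ be a cluster point of an infinite sequence $\{x^k\}$ generated by Algorithm \ref{alg}. Suppose that Assumptions \ref{ass1}--\ref{ass3} hold with $q\in(\max\{\varrho,1-\varrho\},1]$. Then $x^k\to\xb\in\X$, and there is $C>0$ such that, for all large $k$, we have $\alpha_k=1$,
\begin{equation}\label{rate-r}
 r(x^{k+1})\le C\,r(x^k)^{q+\varrho},\qquad\|x^k-\xb\|\le C\,r(x^k)^q,
\end{equation}
and
\begin{equation}\label{rate-x}
 \|x^{k+1}-\xb\|\le C\|x^k-\xb\|^{q(1+\varrho)} .
\end{equation}
In particular, for every $q\in(\max\{\varrho,1/(1+\varrho)\},1]$, the iterates converge to $\xb$ $Q$-superlinearly with order $q(1+\varrho)$.
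\end{theorem}
\begin{proof}
We already know that $\xb\in\X$, so $r(x)\to0$ as $x\to\xb$. For $x^k$ near $\xb$, Assumption \ref{ass3} gives $\delta_k\le\kappa\,r(x^k)^q$, and thus $\delta_k/\mu_k\le(\kappa/a_2)\,r(x^k)^{q-\varrho}$. Because $q>\varrho$, Lemma \ref{lem-step} applies to every $x^k$ in some ball $\B(\xb,\varepsilon')$. For these iterates, $\alpha_k=1$,
\begin{equation}\label{onestep}
 \|x^{k+1}-x^k\|\le c_3\kappa\,r(x^k)^q\quad\text{and}\quad r(x^{k+1})\le c_4a_2\kappa\,r(x^k)^{q+\varrho}.
\end{equation}
Because $q+\varrho>1$, we can shrink $\varepsilon'$ so that the second inequality implies $r(x^{k+1})^q\le\frac12r(x^k)^q$. The first inequality then gives \eqref{caristi} with $\varphi:=2c_3\kappa\,r^q$. By Lemma \ref{lem-pot}, $x^k\to\xb$ and $\|x^k-\xb\|\le\varphi(x^k)$ for large $k$. Together with \eqref{onestep}, this proves \eqref{rate-r}.

Finally, $\mu_k\le a_2L^\varrho\delta_k^\varrho$ by \eqref{lip}, and $\delta_k\le\|x^k-\xb\|$. So for large $k$, Lemma \ref{lem-step} gives
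\[
 \|x^{k+1}-\xb\|\le\varphi(x^{k+1})\le2c_3\kappa(c_4\mu_k\delta_k)^q
 \le2c_3\kappa(c_4a_2L^\varrho)^q\|x^k-\xb\|^{q(1+\varrho)},
\]
which is \eqref{rate-x}. The last assertion follows since $1/(1+\varrho)>1-\varrho$.
\end{proof}

\begin{remark}
{\bf(a)} The last assertion of Theorem \ref{main} is \cite[Theorem 4.3]{LPWY}. Three hypotheses of that paper were not used: the continuity of $g$ on its domain, the lower boundedness of $F$, and the boundedness of the level set. The last of these is still a convenient way to ensure that a cluster point exists.

\smallskip\noindent
{\bf(b)} By \eqref{rate-r}, the iterates converge with $R$-order at least $q+\varrho$, which exceeds $q(1+\varrho)$ when $q<1$. The choice $\varrho=1/2$ covers every $q>1/2$. This range was known for convex problems \cite{MYZZ} and for unit-step iterations \cite{LW}.

\smallskip\noindent
{\bf(c)} The companion result \cite[Theorem 4.4]{LPWY} replaces Assumption \ref{ass3} by $\dist(x,\mathcal S^*)\le\kappa\,r(x)^q$ near $\xb$, where $\mathcal S^*$ is the stationary set and $q>1+\varrho$. As Lee and Wright \cite{LW} observe, such bounds hold only in trivial situations. Indeed, $\xb\in\mathcal S^*$ by Proposition \ref{prop-stat}, so for $x^k$ near $\xb$ the argument for \eqref{lip} gives
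\[
 r(x^k)\le L\dist(x^k,\mathcal S^*)\le L\kappa\,r(x^k)^q .
\]
This is impossible for small positive $r(x^k)$. Hence that result concerns only runs that stop after finitely many steps.
\end{remark}

\section{Conclusions}\label{sec5}

We proved the superlinear convergence theorem of \cite{LPWY} by working entirely in a neighborhood of one cluster point. The proof also separates the roles of the conditions on the exponents. The inequality $q>\varrho$ makes the step short compared with the regularization parameter, so that the line search accepts it. The inequality $q+\varrho>1$ makes the residual contract, so that the iterates converge. The stronger inequality $q(1+\varrho)>1$ serves only to make the exponent in \eqref{rate-x} larger than one.

\end{document}
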